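# Why Must a Lottery Ticket Be Rewound? Magnitude Pruning as a One-Way Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A winning lottery ticket trains well from the initialization of the dense network it was cut from, and often trains worse from a new one. Can a better initialization scheme or optimizer always remove this dependence? We prove, under a standard cryptographic assumption, that none can. We construct regression tasks with Gaussian inputs on which gradient descent and iterative magnitude pruning, started from a randomly initialized, fully connected, one-hidden-layer ReLU network, find a ticket in polynomial time. The ticket keeps a vanishing fraction of the weights and, once rewound, trains to vanishing test error. Without the original initialization, every polynomial-time algorithm that trains the same mask leaves a constant fraction of the label variance unexplained. This holds even if the algorithm knows the target network, all the training data, and the initialization up to one sign per neuron. Conversely, a separation of this kind implies that one-way functions exist. We also show that training a pruned one-hidden-layer network is NP-hard with Gaussian inputs, noiseless labels and the exact mask of the target.

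## 1 Introduction

The *lottery ticket hypothesis* (LTH) of Frankle and Carbin [2] rests on an experiment with two outcomes. A dense network is trained and pruned by magnitude. When the surviving weights are *rewound* to their initial values, the sparse network trains as well as the dense one. When they are drawn afresh, it does not. Zhang, Wang, Liu, Chen and Xiong [1] gave an explanation of the first outcome for one-hidden-layer networks with Gaussian inputs. Given an accurate mask, the risk is convex near the target, and gradient descent started there converges from few samples.

However, the second outcome is what stands in the way of cheap sparse training, and local analysis does not address it. Considerable effort has gone into training a given mask from scratch, through new initializations [3], permutations of the mask [4] and reparameterizations [5]. The known obstructions for tickets concern particular optimizers. The known hardness results concern instances that are not produced by pruning. Neither excludes that every mask found by dense training and pruning can be trained by some other efficient method.

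**Contributions**: This paper excludes that possibility. To the best of our knowledge, it gives the first proof that the initialization of a ticket can be indispensable to *all* efficient algorithms.

1. **Analysis of the whole experiment**: Starting from a fully connected network and a random initialization, we determine exactly which mask iterative magnitude pruning (IMP) returns, and we prove that the rewound ticket wins (Theorem 1).

2. **Hardness of retraining a winning ticket**: If Goldreich's generator is pseudorandom at linear stretch, there are tasks on which no efficient algorithm trains that mask below a constant relative error (Theorem 2).

3. **Necessity of cryptography**: Any one-way function in $\mathrm{NC}^1$ gives a separation with an inverse-polynomial gap. Without one-way functions there is no separation (Theorem 3).

4. **Hardness with an accurate mask**: The masked training problem of [1] is NP-hard to solve to constant relative error, even at constant fan-in (Theorem 4).

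**Notations.** We write $[n]=\{1,\dots,n\}$, $\phi(z)=\max\{z,0\}$ and $\hat{\boldsymbol w}=\boldsymbol w/\|\boldsymbol w\|$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for operators. Constants in $O(\cdot)$ are absolute, except that they may depend on the locality $\ell$ once it is fixed. Algorithms handle real numbers to polynomially many bits, and rounding is suppressed.

### 1.1 Related Work

**Winning tickets.** Malach et al. [6] prove that large random networks contain accurate subnetworks. Elesedy et al. [7] analyze IMP in linear models. Kumar et al. [8] give an information-theoretic barrier to finding masks at initialization. Here the mask has already been found.

**The role of signs.** Experiments identify signs as the important part of a ticket's initialization [5, 9]. The closest theory is that of Gadhikar et al. [5, 10]. For a single neuron with the wrong initial sign, they show that gradient flow fails under every smooth reparameterization, and they leave open whether the gap to dense-to-sparse training can be closed. Their obstruction disappears after a few restarts. Theorem 2 covers restarts and every other efficient method.

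**Hardness of training.** Training is NP-hard on adversarial data [11, 12], and so is matrix factorization with adversarial fixed supports [13]. For Gaussian inputs, cryptographic lower bounds are known with two hidden layers [14], also from Goldreich's generator, and with one [15]. Those results hide the target function. Our target is public, gradient descent learns it, and the hard instance is created by pruning.

**Gradient dynamics.** Li, Ma and Zhang [16] study targets of the form (1) below, using truncated gradient descent and a different parameterization. Our analysis borrows the idea of early alignment under small initialization [17, 18] and the ratio argument for tensor power iteration [19].

## 2 Problem Formulation

We use an oracle-learner setup with $\boldsymbol x\sim\mathcal N(\boldsymbol 0,\boldsymbol I_d)$. Labels come from the ***oracle***

$$g^*(\boldsymbol x)=\frac12\sum_{j=1}^K\big[\phi(\boldsymbol w_j^{*T}\boldsymbol x)+\phi(-\boldsymbol w_j^{*T}\boldsymbol x)\big]=\frac12\sum_{j=1}^K|\boldsymbol w_j^{*T}\boldsymbol x|,\tag{1}$$

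where $\boldsymbol W^*=[\boldsymbol w_1^*,\dots,\boldsymbol w_K^*]$ has orthonormal columns. Thus $\operatorname{Var}(g^*)=(1-2/\pi)K/4$. Let $\mathcal S_j$ be the support of $\boldsymbol w_j^*$. We assume that the supports overlap moderately:

$$\sum_{l\ne j}\sum_{i\in\mathcal S_j}(w^*_{l,i})^2\le\frac14\qquad\text{for all }j.\tag{2}$$

The ***learner*** has one hidden layer, skip connections and an output bias. Its output and test error are

$$g(\boldsymbol x)=\sum_k\phi(\boldsymbol w_k^T\boldsymbol x)+\boldsymbol b^T\boldsymbol x+c,\qquad R=\mathbb E\,\big(g(\boldsymbol x)-g^*(\boldsymbol x)\big)^2.\tag{3}$$

A ***mask*** specifies which entries of $\boldsymbol W=(\boldsymbol w_k)_k$ and $\boldsymbol b$ may be non-zero.

Since $\phi(z)=(z+|z|)/2$, each $\boldsymbol s\in\{\pm1\}^K$ gives a learner with $K$ neurons and $R=0$:

$$\boldsymbol w_j=s_j\boldsymbol w_j^*,\qquad \boldsymbol b=-\tfrac12\boldsymbol W^*\boldsymbol s,\qquad c=0.\tag{4}$$

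Let $\boldsymbol M(\boldsymbol s)$ be its support. Let $\gamma>0$ be a lower bound on the magnitudes of the non-zero entries in (4), over all $\boldsymbol s$.

We ask three questions. 1. **Which mask** does IMP return, and does the rewound ticket win? 2. Can that mask be trained **without its initialization**? 3. Does **the target's own mask** make training tractable?

## 3 Algorithm and Theoretical Results

Section 3.1 analyzes IMP, and Sections 3.2 and 3.3 state the lower bounds. Sections 3.4 and 3.5 discuss the proofs and the limitations. Complete proofs are in the Appendix.

### 3.1 Convergence Analysis of Iterative Magnitude Pruning

For a target error $\varepsilon\in(0,1)$, set

$$m=\lceil16K\ln K\rceil,\quad D=\lceil\max\{md/\varepsilon,\,2/\gamma\}\rceil,\quad\delta=2^{-D^{10}},\quad\eta=D^{-21},\quad\tau_t=\delta(1+\eta)^t.$$

Let $T=O(D^{31})$ be the first $t$ with $\tau_t\ge D$. The exponents are not optimized.

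The routine **Train** is mini-batch gradient descent on half the mean squared error, with a small initialization and a geometric warm-up. Each step uses $D^{80}$ fresh samples and changes only unpruned entries.

- It starts from $\boldsymbol w_k=\delta\boldsymbol z_k$, restricted to the mask, with $\boldsymbol b=\boldsymbol 0$ and $c=0$.
- It takes one step of size $1$ on $(\boldsymbol b,c)$.
- For $t=0,\dots,T-1$, it updates all parameters together, with step size $1$ for $(\boldsymbol b,c)$ and $2\pi\eta\tau_t$ for $\boldsymbol W$.

> **Algorithm 1: IMP with rewinding**
>
> 1. Draw $\boldsymbol z_1,\dots,\boldsymbol z_m\sim\mathcal N(\boldsymbol 0,\boldsymbol I_d)$ independently. Set $\mathcal A=[m]$.
> 2. **Train** the fully connected learner with neurons $\mathcal A$.
> 3. If $|\mathcal A|>K$, delete the neuron of smallest norm and return to line 2. Norms within a factor $1+1/(2m)$ of the smallest count as tied, and the lowest tied index is deleted.
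> 4. Prune all entries of $\boldsymbol W$ and $\boldsymbol b$ of magnitude below $1/D$. Call the resulting mask $\boldsymbol M$.
> 5. **Train** the learner with mask $\boldsymbol M$ and return it.

Call $j(k)=\arg\max_j|\boldsymbol z_k^T\boldsymbol w_j^*|$ the *class* of neuron $k$. Let $k(j)$ be the largest index in class $j$. Theorem 1 has two implications.

1. **The ticket wins**: It meets the same error bound as the dense network after the same number of steps.

2. **The initialization determines the mask**: The mask records which entries of $\boldsymbol W^*\boldsymbol s$ vanish, for a sign vector $\boldsymbol s$ fixed before training.

**Theorem 1 (Winning ticket).** *Let $K$ exceed an absolute constant, and let the oracle satisfy (1) and (2). With probability at least $1-2/K$, every call to* **Train** *in Algorithm 1, including the last, returns $R\le\varepsilon$. On the same event, the surviving neurons are $k(1),\dots,k(K)$ and, listing them in this order,*

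$$\boldsymbol M=\boldsymbol M(\boldsymbol s),\qquad s_j=\operatorname{sign}(\boldsymbol z_{k(j)}^T\boldsymbol w_j^*).\tag{5}$$

**Remark 1.1 (Distribution of the signs)**: The classes are functions of the matrices $\boldsymbol z_k\boldsymbol z_k^T$. Given these matrices and all the training samples, $\boldsymbol s$ is uniform on $\{\pm1\}^K$ whenever no class is empty.

### 3.2 Hardness of Retraining

A ***retrainer*** is any randomized polynomial-time algorithm that receives $\boldsymbol W^*$, the mask $\boldsymbol M$, all samples used by Algorithm 1, and all matrices $\boldsymbol z_k\boldsymbol z_k^T$. It outputs a network $\sum_ka_k\phi(\boldsymbol w_k^T\boldsymbol x)+\boldsymbol b^T\boldsymbol x+c$. It may choose arbitrary output weights $a_k$ and add neurons. Its *excess* is the number of non-zero entries of $(\boldsymbol W,\boldsymbol b)$ outside $\boldsymbol M$.

**Assumption 1 (Goldreich's generator at linear stretch [20, 21]).** There are a constant $\ell$ and a function $P:\{\pm1\}^\ell\to\{\pm1\}$ with the following property. Draw $3n$ independent uniform $\ell$-tuples $I_a$ of distinct indices in $[n]$, and a uniform $\boldsymbol\omega\in\{\pm1\}^n$. Given the tuples, every polynomial-time algorithm has advantage $o(1)$ in distinguishing $(P(\boldsymbol\omega_{I_a}))_{a\le3n}$ from a uniform string.

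**Theorem 2 (The initialization is indispensable).** *Under Assumption 1, there are a constant $c_0>0$ and an efficiently samplable family of oracles satisfying (1) and (2), with $K,d=\Theta(n)$, $|\mathcal S_j|=O(1)$ and $\gamma=\Omega(1)$, such that the following hold for every inverse-polynomial $\varepsilon$.*

*(i) Algorithm 1 runs in polynomial time. With probability $1-o(1)$, it keeps $O(K)$ of its $\Theta(K^2\log K)$ weights and the rewound ticket reaches $R\le\varepsilon$.*

*(ii) Every retrainer has probability $o(1)$ of returning a network with excess at most $c_0K$ and*

$$R\le c_0\operatorname{Var}(g^*).$$

**Remark 2.1 (Methods covered)**: A retrainer may use any initialization or optimizer, restart polynomially often, and draw further samples. It may train a dense network, permute its neurons and distill it into $\boldsymbol M$. It can also run Algorithm 1 and obtain a winning ticket of its own. That ticket has a different mask and does not help it train $\boldsymbol M$.

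**Remark 2.2 (Other training methods)**: Part (ii) uses only (5) and Remark 1.1. It therefore applies to any method that ends at a solution (4) whose signs are uniform given the retrainer's side information.

**Remark 2.3 (The assumption)**: The reduction turns success probability $p$ into advantage $p-o(1)$. Under the version of the assumption in [14], which allows advantage $1/3$, the bound in (ii) becomes $1/3+o(1)$.

The next result shows that no special property of Goldreich's generator is needed for a separation, and that some cryptographic assumption is.

**Theorem 3 (Relation to one-way functions).**

*(i) If a one-way function in $\mathrm{NC}^1$ exists, there are a constant $C$ and efficiently constructible oracles satisfying (1) and (2), with $d,1/\gamma\le K^{O(1)}$, such that the following holds. Algorithm 1 reaches $R\le K^{-C}$ in polynomial time with probability $1-o(1)$. Every retrainer does so with excess zero with probability $o(1)$.*

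*(ii) Suppose one-way functions do not exist. Consider any polynomial-time procedure that, on input $1^n$, samples an oracle and produces a mask together with a learner on that mask. Suppose $R\le\varepsilon=1/\mathrm{poly}(n)$ with probability $p_n$. Then some polynomial-time algorithm, given only the oracle and the mask, finds a learner on the mask with $R\le2\varepsilon$ with probability at least $p_n-1/n$, for infinitely many $n$.*

The hypothesis of (i) follows, for example, from the average-case hardness of factoring [22].

### 3.3 Hardness with an Accurate Mask

The last result concerns the architecture of [1], which has equal output weights and no skip connections.

**Theorem 4 (NP-hardness).** *There are absolute constants $r$ and $c_1>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves the following problem with probability $2/3$. The target is $g^\circ(\boldsymbol x)=\sum_k\phi(\boldsymbol w_k^{\circ T}\boldsymbol x)$, with at most $r$ non-zero weights per neuron. Given its exact mask and noiseless Gaussian samples, find weights on that mask whose network $g$ satisfies $\mathbb E(g-g^\circ)^2\le c_1\operatorname{Var}(g^\circ)$.*

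**Remark 4.1 (Comparison with [1])**: The tensor initialization used in [1] relies on linearly independent weight vectors. The targets in Theorem 4 have more neurons than inputs. No efficient initialization can extend the guarantee to all of them, unless $\mathrm{NP}=\mathrm{RP}$.

### 3.4 Proof Sketch and Technical Novelty

While the weights are small, each neuron turns toward the oracle direction of its class and keeps its initial orientation. The $n_j$ neurons of class $j$ then grow to norm $1/n_j$. The smallest neuron is therefore always a duplicate, and IMP stops with one neuron per class. The skip weights cancel the linear parts of the survivors, which gives (4).

The ambiguity of a ReLU's orientation up to a linear term is well known. The new observation is that *pruning this linear term performs a computation on the initialization*. If two neurons read an input with equal oracle weights, and no other neuron reads it, its skip weight is pruned exactly when $s_1\ne s_2$. With slack variables, as in textbook subset-sum reductions, an input can test any local predicate of the signs (Lemma 2). The mask can then spell out the output of a pseudorandom generator whose seed lies in the initialization.

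It remains to show that real-valued weights offer no way around the discrete problem. We decode an approximate seed from the first two Hermite coefficients of any accurate network on the mask (Lemma 3).

### 3.5 Limitations

The hard oracles are constructed. The results rule out a general method for retraining tickets, but they do not show that tickets for natural data are hard. The constant $c_0$ is small, and restoring all $O(K)$ pruned skip weights makes the problem easy. Theorem 1 uses a very small initialization and large polynomial budgets, and it prunes neurons before individual weights. It shows that the ticket meets the dense network's error bound, not that it improves on it. No experiments are reported.

## 4 Conclusions

Gradient descent and magnitude pruning can efficiently produce a sparse network that they can train from its original initialization and that no efficient algorithm can train without it. The initialization then acts as a secret key for the mask. Any guarantee for training given masks from scratch must therefore use properties of the task beyond Gaussian inputs, realizability and the success of dense training. Whether random sparse oracles show the same behavior remains open.

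## Appendix A: Proof of Theorem 1

Throughout, $K$ is large, $K\le\min\{m,d\}$ and $md\le D$. Put $\nu=\pi/2-1$ and $\sigma_k=\operatorname{sign}(\boldsymbol z_k^T\boldsymbol w^*_{j(k)})$.

Call the initialization *regular* if, for every $k$:

- $\|\boldsymbol z_k\|\le D$;
- $|\boldsymbol z_k^T\boldsymbol w_{j(k)}^*|\ge1$;
- $|\boldsymbol z_k^T\boldsymbol w_{j(k)}^*|\ge|\boldsymbol z_k^T\boldsymbol w_i^*|+D^{-3}$ for all $i\ne j(k)$.

These conditions fail with probability at most $md/D^2$, $m(0.7)^K$ and $mK^2/D^3$, respectively.

Let $n_j$ be the number of neurons of class $j$ in $\mathcal A$. Call $\mathcal A$ *balanced* if $n_{\min}\ge1$ and $n_{\max}\le4n_{\min}$. The classes are independent and uniform. By Chernoff's bounds, the initial sizes all lie in $[m/(2K),2m/K]$ except with probability $K^{-1}+K^{-4}$, and then $[m]$ is balanced.

**Lemma 1 (Training).** *Fix a regular initialization and a balanced $\mathcal A$. Suppose that either*

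*(a) the learner is fully connected, or*

*(b) every $n_j=1$ and the mask is $\boldsymbol M(\boldsymbol s)$, where $s_{j(k)}=\sigma_k$ for $k\in\mathcal A$.*

*With probability at least $1-D^{-3}$, the output of* **Train** *satisfies*

$$\sum_{k\in\mathcal A}\Big\|\boldsymbol w_k-\frac{\sigma_k\boldsymbol w_{j(k)}^*}{n_{j(k)}}\Big\|^2\le9D^{-12},\qquad\Big\|\boldsymbol b+\frac12\sum_k\boldsymbol w_k\Big\|\le D^{-5},\qquad R\le D^{-9}.$$

*Proof.* Write $\tau=\tau_t$ and $h=\eta\tau_t=\tau_{t+1}-\tau_t$. A superscript $+$ denotes the next iterate. The three steps below form one induction on $t$. Step 1 assumes $0<\|\boldsymbol w_k\|\le2$ up to the current time, and Steps 2 and 3 verify this at the next time.

**Step 1: The update.** For $\rho=\hat{\boldsymbol w}^T\hat{\boldsymbol v}$, Gaussian integration by parts gives

$$\boldsymbol G(\boldsymbol w,\boldsymbol v):=\frac\pi2\operatorname{Cov}\big(\operatorname{sign}(\boldsymbol w^T\boldsymbol x)\boldsymbol x,\ |\boldsymbol v^T\boldsymbol x|\big)=\arcsin(\rho)\,\boldsymbol v-\|\boldsymbol v\|\big(1-\sqrt{1-\rho^2}\big)\hat{\boldsymbol w}.$$

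This is odd in $\boldsymbol w$, even in $\boldsymbol v$, and of norm at most $3\|\boldsymbol v\|$. Define

$$\boldsymbol p=\boldsymbol b+\tfrac12\sum_k\boldsymbol w_k,\qquad q=c+\frac{\sum_k\|\boldsymbol w_k\|-K}{\sqrt{2\pi}},\qquad\boldsymbol V_k=\sum_j\boldsymbol G(\boldsymbol w_k,\boldsymbol w_j^*)-\sum_l\boldsymbol G(\boldsymbol w_k,\boldsymbol w_l).$$

Splitting $g-g^*$ into its mean, its odd part and its centered even part gives

$$R=q^2+\|\boldsymbol p\|^2+\tfrac14\operatorname{Var}\Big(\sum_k|\boldsymbol w_k^T\boldsymbol x|-\sum_j|\boldsymbol w_j^{*T}\boldsymbol x|\Big).\tag{6}$$

The gradients of $R/2$ in $c$, $\boldsymbol b$ and $\boldsymbol w_k$ are $q$, $\boldsymbol p$ and $\boldsymbol p/2+q\hat{\boldsymbol w}_k/\sqrt{2\pi}-\boldsymbol V_k/(2\pi)$.

Let $\boldsymbol P_k$ and $\boldsymbol P_0$ project onto the unpruned entries of $\boldsymbol w_k$ and $\boldsymbol b$. Then

$$\boldsymbol w_k^+=\boldsymbol w_k+h\boldsymbol P_k\Big[\boldsymbol V_k-\frac\pi2(\boldsymbol I-\boldsymbol P_0)\sum_l\boldsymbol w_l+\boldsymbol e_k\Big],\tag{7}$$

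where $\boldsymbol e_k$ is $-\pi\boldsymbol P_0\boldsymbol p-\sqrt{2\pi}\,q\hat{\boldsymbol w}_k$ minus $2\pi$ times the sampling error.

Suppose all sampling errors so far have norm at most $D^{-18}$. A unit step on $(\boldsymbol b,c)$ cancels the current $\boldsymbol P_0\boldsymbol p$ and $q$, so

$$\|\boldsymbol P_0\boldsymbol p^+\|+|q^+|\le2D^{-18}+\sum_k\|\boldsymbol w_k^+-\boldsymbol w_k\|.$$

The last sum is zero in the preliminary step. Afterwards it is $O(m^2\eta D)=O(D^{-18})$, provided every $\|\boldsymbol e_k\|\le1$. By induction, for $t\ge0$,

$$\|\boldsymbol P_0\boldsymbol p\|+|q|=O(D^{-18}),\qquad\|\boldsymbol e_k\|\le D^{-17}.\tag{8}$$

In particular $\|\boldsymbol b\|,|c|=O(m)$, so a one-sample gradient has second moment $O(m^3d)=O(D^3)$. By Chebyshev's inequality, the next sampling error exceeds $D^{-18}$ with probability $O(D^{-41})$. A union bound over $O(D^{31})$ steps gives the stated probability. The rest of the proof is deterministic.

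**Step 2: Alignment.** Let $t_0$ be the first time with $\tau\ge D^{-19}$, and consider $t<t_0$. Fix a neuron $k$ of class $j$, and write

$$\boldsymbol w_k=\alpha\sigma_k\boldsymbol w_j^*+\boldsymbol u,\quad\boldsymbol u\perp\boldsymbol w_j^*,\qquad\rho=\frac{\alpha}{\|\boldsymbol w_k\|},\qquad\rho_i=\hat{\boldsymbol w}_k^T\boldsymbol w_i^*,\qquad\lambda=\frac h{\|\boldsymbol w_k\|}.$$

Let $\psi(z)=\arcsin(z)/z\in[1,\pi/2]$, with $\psi(0)=1$, and put

$$B=\sum_i\Big(1-\sqrt{1-\rho_i^2}\Big)\le1,\qquad\boldsymbol Q=\sum_{i\ne j}\psi(\rho_i)\boldsymbol P_k\boldsymbol w_i^*\boldsymbol w_i^{*T}\boldsymbol P_k\succeq0.$$

The oracle part of $\boldsymbol V_k$ is $\sum_i\psi(\rho_i)\rho_i\boldsymbol w_i^*-B\hat{\boldsymbol w}_k$, of norm at most $\pi/2+1$. If all $\|\boldsymbol w_l\|\le D\tau$, the other terms in the bracket of (7) have norm at most $5mD\tau+D^{-17}\le\xi:=2D^{-17}$. The bracket then has norm below $3$, so the bound $\|\boldsymbol w_l\|\le D\tau$ persists. With $A=1+\lambda(\psi(\rho)-B)$, we obtain

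$$|\alpha^+-A\alpha|\le h\xi,\qquad\big\|\boldsymbol u^+-\big((1-\lambda B)\boldsymbol I+\lambda\boldsymbol Q\big)\boldsymbol u\big\|\le h\xi.\tag{9}$$

We maintain the following invariants, which hold at $t=0$ by regularity:

$$\alpha\ge\frac\tau{7D},\qquad\|\boldsymbol u\|\le D\alpha,\qquad\text{and, in case (a),}\quad|\boldsymbol u^T\boldsymbol w_i^*|\le(1-D^{-4})\alpha\ \text{ for } i\ne j.\tag{10}$$

They imply $\rho\ge1/(2D)$ and $\eta/D\le\lambda\le7D\eta$.

*Growth of $\alpha$.* We have $B=\sum_i\rho_i^2/(1+\sqrt{1-\rho_i^2})\le1/(1+\sqrt{1-\rho^2})$. In case (a), this holds because $|\rho_i|\le\rho$. In case (b), it holds because (2) gives $\sum_{i\ne j}\rho_i^2\le(1-\rho^2)/4$. Writing $\rho=\sin\theta$ with $0<\theta\le\pi/2$,

$$\psi(\rho)-B\ge\frac{\theta-\tan(\theta/2)}{\sin\theta}\ge1-\frac2\pi>\frac13.$$

Thus $A\in[1,2]$ and $\alpha^+\ge\alpha+h(\rho/3-\xi)\ge\alpha+h/(7D)$. This preserves the first invariant.

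*Contraction of $\boldsymbol u/\alpha$.* We have $\psi(\rho)-\|\boldsymbol Q\|\ge\mu:=D^{-7}$. In case (a), the power series of $\psi$ gives $\psi(\rho)-\psi(\rho_i)\ge(\rho^2-\rho_i^2)/6\ge D^{-6}/24$. In case (b), (2) gives $\|\boldsymbol Q\|\le\pi/8$.

Let $\chi$ be $\|\boldsymbol u\|$ or, in case (a), any $|\boldsymbol u^T\boldsymbol w_i^*|$. By (9), $\chi^+\le(A-\lambda\mu)\chi+h\xi$. If $\chi\le\kappa\alpha$ for some $\kappa\ge D^{-8}$, then

$$\kappa\Big(1-\frac{\lambda\mu}4\Big)\alpha^+-\chi^+\ge h\Big(\frac{\kappa\rho\mu}2-(1+\kappa)\xi\Big)\ge0.$$

This preserves the other invariants and yields

$$\|\boldsymbol u\|/\alpha\le\max\{D^{-8},\ D(1-\eta D^{-8}/4)^t\}.$$

Hence $\|\boldsymbol u\|\le D^{-8}\alpha$ from time $t=D^{30}$ on. At that time $\tau\le\delta e^{D^9}\le D^{-30}$, so $\alpha\le D^{-29}$. From then until $t_0$,

$$(\alpha^+-\alpha)/h=\arcsin\rho-\rho B+O(\xi)=\nu+O(D^{-8}).$$

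Summing over these steps gives

$$\|\sigma_k\boldsymbol w_k-\nu\tau\boldsymbol w_j^*\|=O(D^{-8}\tau)\qquad\text{at }t=t_0.\tag{11}$$

**Step 3: Fitting.** Define reference amplitudes by $a_j=\nu\tau$ at time $t_0$ and

$$a_j^+=a_j+h\nu r_j,\qquad r_j=1-n_ja_j.$$

Then $r_j^+=(1-h\nu n_j)r_j$, so $0\le r_j\le e^{-\nu n_j\tau}$. Since $\tau\le2D$, it follows that

$$1\ge a_j\ge(1-e^{-\nu\tau})/m\ge\tau/D^2.$$

Put $\boldsymbol\Delta_k=\sigma_k\boldsymbol w_k-a_{j(k)}\boldsymbol w_{j(k)}^*$. We prove by induction that

$$\|\boldsymbol\Delta\|_F\le D^{-7}\tau\qquad(t_0\le t\le T).\tag{12}$$

Under (12), $\|\boldsymbol\Delta_k\|/a_{j(k)}\le D^{-5}$, and in particular $0<\|\boldsymbol w_k\|\le2$.

The formula for $\boldsymbol G$ gives two expansions. For vectors at a small angle $\theta$,

$$\boldsymbol G(\boldsymbol w,\boldsymbol v)=\tfrac\pi2\boldsymbol v-\|\boldsymbol v\|\hat{\boldsymbol w}+\|\boldsymbol v\|(\sin\theta\,\hat{\boldsymbol w}-\theta\hat{\boldsymbol v})=\tfrac\pi2\boldsymbol v-\|\boldsymbol v\|\hat{\boldsymbol w}+O(\|\boldsymbol v\|\theta^2).$$

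For nearly orthogonal vectors, $\boldsymbol G(\boldsymbol w,\boldsymbol v)=\rho\boldsymbol v+O(\|\boldsymbol v\|\rho^2)$.

Let $k$ have class $j$, and let $\boldsymbol\beta_k$ be the part of $\boldsymbol\Delta_k$ orthogonal to $\boldsymbol w_j^*$. Then $\sigma_k\hat{\boldsymbol w}_k=\boldsymbol w_j^*+\boldsymbol\beta_k/a_j+O(D^{-10})$. Each entry of the following table is accurate to $O(D^{-10})$.

| $\boldsymbol v$ | $\sigma_k\boldsymbol G(\boldsymbol w_k,\boldsymbol v)$ |
|---|---|
| $\boldsymbol w_j^*$ | $\nu\boldsymbol w_j^*-\boldsymbol\beta_k/a_j$ |
| $\boldsymbol w_i^*$, $i\ne j$ | $(\boldsymbol\beta_k^T\boldsymbol w_i^*/a_j)\boldsymbol w_i^*$ |
| $\boldsymbol w_l$ of class $j$ | $\nu a_j\boldsymbol w_j^*+\frac\pi2\boldsymbol\Delta_l-(\boldsymbol\Delta_l^T\boldsymbol w_j^*)\boldsymbol w_j^*-\boldsymbol\beta_k$ |
| $\boldsymbol w_l$ of class $i\ne j$ | $(a_i\boldsymbol\beta_k^T\boldsymbol w_i^*/a_j+\boldsymbol\Delta_l^T\boldsymbol w_j^*)\boldsymbol w_i^*$ |

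The reference trajectory contributes nothing to $(\boldsymbol I-\boldsymbol P_0)\sum_l\boldsymbol w_l$. In case (a), this is because $\boldsymbol P_0=\boldsymbol I$. In case (b), all $a_j$ are equal and $(\boldsymbol I-\boldsymbol P_0)\boldsymbol W^*\boldsymbol s=\boldsymbol 0$. *This is where the mask must match the initialization.*

Let $\boldsymbol\zeta_j$ be the sum of the $\boldsymbol\Delta_l$ of class $j$, and put $X_{ji}=\boldsymbol\zeta_j^T\boldsymbol w_i^*$. Substituting the table into (7) gives

$$\boldsymbol\Delta^+=\boldsymbol\Pi\big[(\boldsymbol I+h\boldsymbol J)\boldsymbol\Delta+h\boldsymbol E\big],\qquad\|\boldsymbol E\|_F=O(m^{3/2}D^{-10})\le D^{-8}.$$

Here $\boldsymbol\Pi=\bigoplus_k\boldsymbol P_k$ is an orthogonal projection, and $\boldsymbol J=\boldsymbol J_1-\boldsymbol J_2-\boldsymbol J_3$, where

$$\begin{aligned}
(\boldsymbol J_1\boldsymbol\Delta)_k&=a_j^{-1}\Big[-r_j\boldsymbol\beta_k+\sum_{i\ne j}r_i(\boldsymbol\beta_k^T\boldsymbol w_i^*)\boldsymbol w_i^*\Big],\\
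(\boldsymbol J_2\boldsymbol\Delta)_k&=\tfrac\pi2\boldsymbol\zeta_j-X_{jj}\boldsymbol w_j^*+\sum_{i\ne j}X_{ij}\boldsymbol w_i^*,\\
(\boldsymbol J_3\boldsymbol\Delta)_k&=\tfrac\pi2\sigma_k(\boldsymbol I-\boldsymbol P_0)\sum_l\sigma_l\boldsymbol\Delta_l.
\end{aligned}$$

All three operators are symmetric, and $\boldsymbol J_3\succeq0$. Also $\boldsymbol J_2\succeq0$, because

$$\langle\boldsymbol\Delta,\boldsymbol J_2\boldsymbol\Delta\rangle=\frac\pi2\sum_j\|\boldsymbol\zeta_j\|^2-\sum_jX_{jj}^2+\sum_{i\ne j}X_{ij}X_{ji}\ge\nu\sum_j\|\boldsymbol\zeta_j\|^2.$$

The only eigenvalues of $\boldsymbol J_1$ that can be positive are

$$\frac{r_i-r_j}{a_j}=n_j\frac{r_i-r_j}{1-r_j}\le n_jr_i\le n_{\max}e^{-\nu n_{\min}\tau}.$$

Moreover $h\|\boldsymbol J\|=O(\eta\tau(m+D^2/\tau))\le1$. Therefore $\|\boldsymbol I+h\boldsymbol J\|\le1+hn_{\max}e^{-\nu n_{\min}\tau}$. Comparison with an integral gives

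$$\sum_thn_{\max}e^{-\nu n_{\min}\tau}\le2n_{\max}/n_{\min}\le8.$$

Unrolling the recursion from (11) now yields

$$\|\boldsymbol\Delta\|_F\le e^8\big(O(\sqrt m\,D^{-8})\tau_{t_0}+D^{-8}\tau\big)\le D^{-7}\tau,$$

which closes the induction.

At time $T$, we have $\|\boldsymbol\Delta\|_F\le2D^{-6}$ and $r_j\le e^{-\nu D}$. This proves the first claim. The second follows from (8) and $\|(\boldsymbol I-\boldsymbol P_0)\boldsymbol p\|\le\sqrt m\,D^{-6}$. The variance in (6) is at most $9mD^{-12}$ by the first claim, which proves the third. ∎

**Proof of Theorem 1.** Assume that the initialization is regular and that $[m]$ is balanced. By Lemma 1(a), training on a balanced set gives norms $1/n_{j(k)}\pm3D^{-6}$. Distinct class sizes differ by a factor of at least $1+1/m$. The tied neurons in line 3 are therefore exactly those in the largest classes.

While $|\mathcal A|>K$, such a class has at least two members, and the deleted neuron has the lowest index in its class. Balance is preserved: $n_{\min}$ decreases only if all sizes were equal, and then the new ratio is at most $2$. The loop thus ends with $k(1),\dots,k(K)$.

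The last fully connected run is entrywise within $D^{-4}$ of (4), with the signs (5). Since $\gamma\ge2/D$, line 4 returns $\boldsymbol M(\boldsymbol s)$. Lemma 1(b) then applies to line 5. There are at most $m$ calls to **Train**, so the total failure probability is $1/K+O(K^{-2})\le2/K$. ∎

## Appendix B: Encoding and Decoding Predicates

Let $\Phi_1,\dots,\Phi_L$ be predicates of $\boldsymbol\omega\in\{\pm1\}^n$. Suppose each reads between $1$ and $\ell$ variables, and each variable is read by at most $\Gamma$ predicates.

**Lemma 2 (Encoding).** *For fixed $\ell$, one can construct in polynomial time an oracle satisfying (1) and (2), with $K=\Theta(n+L)$, and an integer $\Lambda=O(\Gamma^2)$ with the following properties.*

1. *We have $|\mathcal S_j|\le4\Lambda^2$ and $d\le4\Lambda^2K$, and one may take $\gamma=1/(2\Lambda)$. Each column of $\boldsymbol W^*$ has three private inputs, used by no other column, with equal weights in $[1/2,1]$.*
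2. *Each of the first $L$ rows of $\Lambda\boldsymbol W^*$ is integral and has at most $\Lambda$ non-zero entries. For $i>L$ and every $\boldsymbol s$, we have $0<|(\boldsymbol W^*\boldsymbol s)_i|\le1$.*
3. *Each variable $v$ has two columns $v,v'$. Put $\omega_v(\boldsymbol s)=s_vs_{v'}$ and $\mathcal Z(\boldsymbol s)=\{i:(\boldsymbol W^*\boldsymbol s)_i=0\}\subseteq[L]$. Fix these $2n$ signs and draw the others uniformly. Then the events $i\in\mathcal Z(\boldsymbol s)$ are independent. Their probabilities are $p_i\mathbf 1\{\Phi_i(\boldsymbol\omega(\boldsymbol s))\text{ holds}\}$, for known numbers $p_i\ge2^{-4^\ell}$.*

*Proof.* We build $\boldsymbol U=\Lambda\boldsymbol W^*$ from three kinds of rows.

*Test rows.* Let $j_1,j_2,\dots$ be the at most $2\ell$ columns of the variables read by $\Phi_i$. Put $\operatorname{val}_i(\boldsymbol s)=\sum_a2^{a-1}s_{j_a}$. This odd integer determines those signs and has magnitude below $4^\ell$. Let $\mathcal Y_i$ be the set of its values for which $\Phi_i$ holds. Then $|\mathcal Y_i|\le4^\ell$. Also $\mathcal Y_i=-\mathcal Y_i$, since $\boldsymbol\omega(-\boldsymbol s)=\boldsymbol\omega(\boldsymbol s)$.

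Introduce new columns $(i,0)$ and $(i,y)$ for $y\in\mathcal Y_i$. With $H=3\cdot4^\ell$, define row $i$ by

$$(\boldsymbol U\boldsymbol s)_i=2\operatorname{val}_i(\boldsymbol s)+2Hs_{i,0}-\sum_{y\in\mathcal Y_i}(H+y)(s_{i,0}+s_{i,y}).$$

When $s_{i,0}=1$, this vanishes exactly if

$$H+\operatorname{val}_i(\boldsymbol s)=\sum_{y:\,s_{i,y}=1}(H+y).$$

The left side and every summand lie strictly between $2\cdot4^\ell$ and $4\cdot4^\ell$. Equality therefore requires exactly one summand, with $y=\operatorname{val}_i(\boldsymbol s)$. The case $s_{i,0}=-1$ follows by negating $\boldsymbol s$. So exactly two settings of the new signs make the row vanish if $\Phi_i$ holds, and none does otherwise. This gives property 3 with $p_i=2^{-|\mathcal Y_i|}$.

*Orthogonalizing rows.* Consider each pair of columns whose inner product $a$ over the test rows is non-zero. Add a row with entries $1/2$ and $-2a$ in those two columns. All columns are now orthogonal. Since $a$ is an integer, each new row has $|(\boldsymbol U\boldsymbol s)_i|\ge3/2$.

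*Private rows.* So far, each row has $O(1)$ non-zero entries, each column has $O(\Gamma)$, and all entries are $O(\Gamma)$. We can therefore choose an integer $2\le\Lambda=O(\Gamma^2)$ such that:

- each row has at most $\Lambda$ non-zero entries;
- for each column, the rows that meet it have total squared norm at most $\Lambda^2/4$.

Give each column three private rows, with equal positive entries that bring its norm to $\Lambda$. These entries are at least $\Lambda/2$, and all other entries have magnitude at most $\Lambda/2$.

Orthonormality, (2) and property 2 follow. Non-zero entries of $\boldsymbol U$ have magnitude at least $1/2$, and those of $\boldsymbol U\boldsymbol s$ at least $1$. No row is zero. This gives property 1. ∎

For $\mathcal Z\subseteq[L]$, let $\boldsymbol M_{\mathcal Z}$ connect neuron $j$ to $\mathcal S_j$ and keep the skip weights outside $\mathcal Z$. Then $\boldsymbol M(\boldsymbol s)=\boldsymbol M_{\mathcal Z(\boldsymbol s)}$.

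**Lemma 3 (Decoding).** *Let*

$$g(\boldsymbol x)=\sum_ka_k\phi(\boldsymbol w_k^T\boldsymbol x)+\boldsymbol b^T\boldsymbol x+c+\sum_{i\notin\mathcal Z}f_i(x_i),$$

*where $(\boldsymbol W,\boldsymbol b)$ has excess $E$ over $\boldsymbol M_{\mathcal Z}$ and the $f_i$ are square integrable. Let $R=\mathbb E(g-g^*)^2$. For $j\in[K]$, let $\tilde s_j$ be the sign of the entry of $\boldsymbol w_j$ at the first private input of $j$, with $\operatorname{sign}(0)=1$. Then $\boldsymbol\omega(\tilde{\boldsymbol s})$ violates at most $O(\Lambda^8(R+E))$ of the predicates indexed by $\mathcal Z$.*

*Proof.* Define $\alpha_i=\mathbb E[(g-g^*)x_i]$ for $i\in\mathcal Z$, and $\beta_{ii'}=\sqrt{2\pi}\,\mathbb E[(g-g^*)x_ix_{i'}]$ for $i\ne i'$. The functions $f_i$ contribute to neither. Omitting zero neurons,

$$\alpha_i=b_i+\frac12\sum_ka_kw_{k,i},\qquad\beta_{ii'}=\sum_k\frac{a_kw_{k,i}w_{k,i'}}{\|\boldsymbol w_k\|}-\sum_jw_{j,i}^*w_{j,i'}^*.$$

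Bessel's inequality gives

$$\sum_{i\in\mathcal Z}\alpha_i^2+\frac1{2\pi}\sum_{i<i'}\beta_{ii'}^2\le R.\tag{13}$$

Let $\vartheta=c'\Lambda^{-3}$ for a small absolute constant $c'>0$. Call $j\in[K]$ *good* if both of the following hold:

- no excess weight is attached to neuron $j$ or to a private input of $j$;
- $|\beta_{pi}|\le\vartheta$ for every private input $p$ of $j$ and every $i\in\mathcal S_j\setminus\{p\}$.

Each pair $\{p,i\}$ belongs to only one $j$. By (13), at most $2E+2\pi R/\vartheta^2$ indices are not good.

Fix a good $j$. Only neuron $j$ reads its private inputs, so $a_j\boldsymbol w_j\ne\boldsymbol 0$. Put $\boldsymbol u=\sqrt{|a_j|/\|\boldsymbol w_j\|}\,\boldsymbol w_j$. For the pairs above,

$$|\operatorname{sign}(a_j)u_pu_i-w_{j,p}^*w_{j,i}^*|\le\vartheta.\tag{14}$$

Label the private inputs $1,2,3$, and let $w\ge1/2$ be their common oracle weight. By (14), the three numbers $\operatorname{sign}(a_j)u_pu_{p'}$ with $p<p'$ are positive. Their product is $\operatorname{sign}(a_j)(u_1u_2u_3)^2$, so $a_j>0$. Next,

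$$u_1^2=\frac{(u_1u_2)(u_1u_3)}{u_2u_3}=w^2+O(\vartheta).$$

Applying (14) with $p=1$ gives $u_i=\tilde s_jw_{j,i}^*+O(\vartheta)$ for all $i\in\mathcal S_j$. Hence $\|\boldsymbol u\|=1+O(\Lambda\vartheta)$. Since $a_j\boldsymbol w_j=\|\boldsymbol u\|\boldsymbol u$,

$$a_jw_{j,i}=\tilde s_jw_{j,i}^*+O(\Lambda\vartheta).$$

Now let $i\in\mathcal Z$ index a violated predicate. Suppose that input $i$ carries no excess weight and that every $j$ with $i\in\mathcal S_j$ is good. By Lemma 2, $|(\boldsymbol W^*\tilde{\boldsymbol s})_i|\ge1/\Lambda$, so

$$2|\alpha_i|\ge1/\Lambda-O(\Lambda^2\vartheta)\ge1/(2\Lambda).$$

By (13), there are at most $16\Lambda^2R$ such indices. The remaining violated indices number at most $E+4\Lambda^2(2E+2\pi R/\vartheta^2)$. Adding the two bounds proves the lemma. ∎

## Appendix C: Proofs of Theorems 2–4

### C.1 Proof of Theorem 2

**The oracle.** Scan the $3n$ tuples of Assumption 1 in order. Keep a tuple unless one of its variables already occurs in $20\ell^2$ kept tuples. At any time, at most $3n/(20\ell)$ variables have reached this limit. Each tuple is therefore rejected with conditional probability at most $0.15$.

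By Azuma's inequality, at least $2n$ tuples are kept with probability $1-e^{-\Omega(n)}$. The first $2n$ define a map $F:\{\pm1\}^n\to\{\pm1\}^{2n}$. On the exceptional event, use any fixed map with the same degree bound. The selection depends only on the tuples, so $F(\boldsymbol\omega)$ remains pseudorandom given $F$.

For each $a\in[2n]$ and $v\in\{\pm1\}$, take $N_0=5\cdot2^{4^\ell}$ copies of the predicate "$F_a(\boldsymbol\omega)=v$". Apply Lemma 2 to this list. Here $\Gamma$ and $\Lambda$ are constants and $K,d=\Theta(n)$. Part (i) follows from Theorem 1.

**The distinguisher.** Suppose a retrainer meets both bounds in (ii) with probability $p$. Given $F$ and a challenge $\boldsymbol v\in\{\pm1\}^{2n}$, proceed as follows.

1. Construct $\boldsymbol W^*$. Draw the vectors $\boldsymbol z_k$ and all training samples. Compute $k(1),\dots,k(K)$, and reject if a class is empty.
2. Put each index $i$ whose predicate is of the form "$F_a(\boldsymbol\omega)=v_a$" into $\mathcal Z$ independently with probability $p_i$. Include no other indices.
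3. Run the retrainer on $\boldsymbol W^*$, the samples, the matrices $\boldsymbol z_k\boldsymbol z_k^T$, and the mask $\boldsymbol M_{\mathcal Z}$ placed on neurons $k(1),\dots,k(K)$.
4. Decode $\tilde{\boldsymbol s}$ as in Lemma 3. Accept if $F(\boldsymbol\omega(\tilde{\boldsymbol s}))$ differs from $\boldsymbol v$ in at most $n/20$ positions.

**Pseudorandom challenge.** Let $\boldsymbol v=F(\boldsymbol\omega)$ with $\boldsymbol\omega$ uniform. By property 3 of Lemma 2, $\mathcal Z$ has the law of $\mathcal Z(\boldsymbol s)$ for uniform $\boldsymbol s$. Given $F$, it is independent of the samples and of the matrices $\boldsymbol z_k\boldsymbol z_k^T$. By Theorem 1 and Remark 1.1, the retrainer's input is within total variation distance $2/K$ of its input in the real experiment. It therefore succeeds with probability at least $p-o(1)$.

On success, $R+E\le2c_0K$. For a small enough constant $c_0$, Lemma 3 shows that at most $n/40$ predicates in $\mathcal Z$ are violated.

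Given $\boldsymbol v$, each position $a$ is absent from $\mathcal Z$ independently, with probability at most $e^{-5}$. Since $2e^{-5}<1/40$, at most $n/40$ positions are absent, with probability $1-o(1)$. Every disagreement in step 4 is an absent position or gives a violated predicate. The distinguisher thus accepts with probability at least $p-o(1)$.

**Uniform challenge.** The image of $F$ has at most $2^n$ points. Writing $H_2$ for binary entropy, the acceptance probability is at most

$$2^n\cdot2^{2nH_2(1/40)}\cdot2^{-2n}\le2^{-n/2}.$$

The advantage is at least $p-o(1)$, so Assumption 1 forces $p=o(1)$. ∎

### C.2 Proof of Theorem 3

**(i)** Applebaum, Ishai and Kushilevitz [22] prove that a one-way function in $\mathrm{NC}^1$ yields a one-way function $F$ in which each output bit depends on at most four input bits. Use the predicates of C.1 for this $F$, with $N_0=n\cdot2^{4^4}$ copies of each. Then $K\ge2n$, and $K$, $d$ and $\Lambda$ are polynomial in $n$.

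Choose $C$ so that the bound of Lemma 3 is below $1$ when $E=0$ and $R\le K^{-C}$. Theorem 1 with $\varepsilon=K^{-C}$ gives the claim about Algorithm 1.

Given $\boldsymbol v=F(\boldsymbol\omega)$, run steps 1–3 of C.1 and decode. Every output position is represented in $\mathcal Z$, except with probability $\mathrm{poly}(n)e^{-n}$. If the retrainer succeeds, no predicate in $\mathcal Z$ is violated, so $F(\boldsymbol\omega(\tilde{\boldsymbol s}))=\boldsymbol v$. One-wayness bounds its success probability by $o(1)$.

**(ii)** The risk of a learner is an explicit expression in the norms and angles of its weights and those of the oracle. It can be computed to within $\varepsilon/2$ in polynomial time. Let $f$ map the procedure's random bits to the oracle, the mask, and a flag indicating whether the computed risk is at most $3\varepsilon/2$.

By Yao's amplification theorem [23], if one-way functions do not exist, every polynomial-time function can be inverted with probability at least $1-1/n$ for infinitely many $n$. Apply such an inverter for $f$ to the given oracle and mask, with the flag set to true. Rerun the procedure on the bits it returns.

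The actual flag is true with probability at least $p_n$, so inversion succeeds with probability at least $p_n-1/n$. The rerun then produces the same oracle and mask, with $R\le2\varepsilon$. ∎

### C.3 Proof of Theorem 4

Feige [24] shows that the following is NP-hard for some $\varepsilon_0>0$. Given a 3-CNF formula in which each variable occurs in exactly five clauses, decide whether it is satisfiable or every assignment violates at least an $\varepsilon_0$ fraction of its $L$ clauses.

Apply Lemma 2 to the clauses, so that $\Lambda=O(1)$ and $K,d=O(L)$. Define

$$g^\circ(\boldsymbol x)=g^*(\boldsymbol x)+\sum_{i>L}|x_i|.$$

The mask has one neuron on each $\mathcal S_j$ and two single-input neurons on each input $i>L$. Both the mask and samples of $g^\circ$ can be produced from the formula alone.

Suppose the formula is satisfiable. By Lemma 2, some $\boldsymbol s$ has $\mathcal Z(\boldsymbol s)=[L]$. The vector $\boldsymbol b=-\frac12\boldsymbol W^*\boldsymbol s$ vanishes on $[L]$ and has $|b_i|\le1/2$ elsewhere. By (4),

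$$g^\circ(\boldsymbol x)=\sum_j\phi(s_j\boldsymbol w_j^{*T}\boldsymbol x)+\sum_{i>L}\big[\phi((1+b_i)x_i)+\phi(-(1-b_i)x_i)\big].$$

Thus $g^\circ$ is a valid target with exactly the given mask and with fan-in at most $r=4\Lambda^2$. Also $\operatorname{Var}(g^\circ)\le(\sqrt K+\sqrt d)^2=O(L)$.

Let $g$ be a network on this mask with error at most $c_1\operatorname{Var}(g^\circ)$. Apply Lemma 3 to $g-\sum_{i>L}|x_i|$, with $\mathcal Z=[L]$ and $E=0$, absorbing the single-input terms into the $f_i$. The decoded assignment violates $O(c_1L)$ clauses. This is fewer than $\varepsilon_0L$ when $c_1$ is small enough.

Given a formula, run the assumed algorithm for its polynomial time bound and decode its output. Accept exactly when the assignment violates fewer than $\varepsilon_0L$ clauses. Satisfiable formulas are accepted with probability at least $2/3$, and formulas of the other kind are never accepted. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
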